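# From Covering to Packing: The Small-Margin Cost of Query-Level Model Selection in Monotone Compound AI Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained model selection asks for a cheap assignment of LLMs to the $N$ modules of a compound AI system that meets a quality threshold. Huang, Zhang, Jin and Xiao proposed SCOPE, which searches by evaluating individual queries, and showed that a quality margin $\Delta$ forces $\Omega(\Delta^{-2})$ observations. Their bounds leave open how much query-level evaluation can save.

We answer this question when costs are known and average quality is monotone in a known upgrade order. For small $\Delta$, in the worst case over datasets, the optimal number of observations is

$$
\Theta\!\left(\frac{\nu+(\rho+R^2)\,\kappa+\log(1/\delta)}{\Delta^2}\right).
$$

Here $\nu\le\kappa$ are a packing number and a fractional covering number of the order. The parameter $\rho$ bounds the average harm that an upgrade does to individual queries, $R$ is the noise level, and $\delta$ is the permitted probability of an infeasible output. Algorithms that never reuse a query pay for $\kappa$ in full.

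For additive prices and approximation ratio $r$, the worst-case $\kappa$ is $(r/(r-1))^{N-1}$ within a factor $e$. In contrast, $\nu=1$ for $r\ge2$, while $\nu$ can be exponential in $N$ for each fixed $r<2$. When $\rho=R=0$, the leading search cost therefore has a sharp threshold at ratio two.

## 1 Introduction

A compound AI system passes each query through several modules, each served by a large language model (LLM). Model prices differ widely, so it pays to look for a cheap assignment that preserves quality. The search is itself expensive, because an assignment must be run to be assessed.

Huang et al. [1] formalized this problem and proposed SCOPE, which chooses both an assignment and a query at every step. In their experiments this control brings large savings, but their theory does not quantify them. Their regret bound worsens as the dataset grows, and their lower bound uses one query and two configurations.

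We ask how far query-level search can be improved. Without structure, the worst case is an ordinary bandit problem. We therefore study systems in which some configurations are known to be upgrades of others, and upgrading never lowers average quality. A natural method then tests enough affordable configurations to *cover* all cheap ones. We show that no algorithm which avoids reusing queries can do better, up to constants.

Reusing queries opens a second route. Suppose that two cheap configurations have similar quality and share an affordable upgrade, and that upgrades rarely harm a query. If the two succeed on different queries, the upgrade is clearly better than both. If they succeed on nearly the same queries, their paired difference has small variance. In either case, we need not estimate both averages separately. The full statistical price is paid only for a *packing*: a set of cheap configurations no two of which share an affordable upgrade.

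Our contributions, for known costs and a known order, are as follows.

- We give MERGE, an algorithm that realizes this saving and tolerates noise and per-query violations of monotonicity (Section 3).
- We prove a lower bound for every order. On large datasets, it matches the $\Delta^{-2}$ term of MERGE up to absolute constants (Section 4.2).
- For additive prices, we determine the worst-case covering number within a factor $e$ and locate the packing threshold at ratio two (Section 4.3).

## 2 Preliminaries

### 2.1 Problem Formulation

**Compound AI system.** We follow the notation of [1]. There is a finite configuration space $\Theta$ and a dataset $\mathcal Q$ of size $Q$. Configuration $\theta$ has unknown quality $\ell_s(\theta,q)\in[0,1]$ on query $q$, with average $s(\theta)$ over the dataset. It is *feasible* if $s(\theta)\ge s_0$, and it has *margin* $\Delta$ if $s(\theta)\ge s_0+\Delta$. The threshold $s_0$ and a feasible reference $\theta_0$ are given.

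An *observation* at $(\theta,q)$ returns $\ell_s(\theta,q)$ plus noise. An algorithm is *$\delta$-correct* if its output is feasible with probability at least $1-\delta$. Unlike [1], we take the cost $c(\theta)$ to be known and the same for every query.

**Upgrade order.** A known partial order $\preceq$ on $\Theta$ describes upgrades, and $x\preceq y$ implies $c(x)\le c(y)$. In the *trivial order*, distinct configurations are incomparable.

In an *additive system*, each module has a finite list of models with distinct nonnegative prices. We identify a configuration with its price vector in $\mathbb R_{\ge0}^N$. The order is coordinatewise, and $c(x)=\|x\|:=\sum_i x_i$.

Write $\Theta_a=\{\theta:c(\theta)\le a\}$. Fix $0<a\le b<c(\theta_0)$ with $\Theta_a\ne\emptyset$, and fix $\Delta\in(0,1/16]$ and $\delta\in(0,1/10]$.

**Problem 1.** Design a $\delta$-correct algorithm with the following property. Whenever some member of $\Theta_a$ has margin $\Delta$, it returns a feasible member of $\Theta_b$ with probability at least $2/3$.

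We call members of $\Theta_b$ *affordable*, and $r=b/a$ the *approximation ratio*. Let $\tau^\star$ be the least $n$ such that, for every $Q$ and $s_0$, some algorithm solves Problem 1 with at most $n$ observations under the assumptions of Section 4.1.

**Definition 1 (Packing and covering).** For $x\in\Theta_a$, let $U_x=\{y\in\Theta_b:y\succeq x\}$. The *packing number* $\nu(a,b)$ is the largest number of pairwise disjoint sets $U_x$. The *fractional covering number* $\kappa(a,b)$ is defined by

$$
\frac1{\kappa(a,b)}=\max_\pi\min_{x\in\Theta_a}\pi(U_x),
$$

where $\pi$ ranges over distributions on $\Theta_b$. Let $\pi_{a,b}$ be a maximizer.

**Notations.** We abbreviate $\nu=\nu(a,b)$ and $\kappa=\kappa(a,b)$, so $1\le\nu\le\kappa$. The number of maximal elements of $\Theta_a$ is $W=\kappa(a,a)$. Logarithms are natural, and all hidden constants are absolute.

### 2.2 Existing Solutions

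**Generic optimization approaches.** Median elimination [4] finds a $\Delta$-optimal arm among $k$ with constant probability using $O(k/\Delta^2)$ samples. Esmer et al. [5] study additive systems with prices $\{0,1\}$ and an exact monotone feasibility oracle. They show that ratio $r$ takes $(1+(r-1)^{r-1}/r^r)^N$ oracle calls, up to polynomial factors.

**Compound-AI-specific approaches.** SCOPE assumes that each per-query function has bounded norm in a reproducing kernel Hilbert space (RKHS). Its regret bound [1, Theorem 4.2] applies only after more than $Q\Delta^{-1/\alpha}$ observations, for a parameter $\alpha<1/2$. Its lower bound [1, Appendix D] is $\Omega(\Delta^{-2})$. LLMSelector [2] uses per-query monotonicity and module-level diagnostics to maximize quality. Abacus [3] combines per-module estimates of cost and quality.

**Limitations.** None of these results determines the coefficient of $\Delta^{-2}$ for an ordered configuration space. Nor do they separate algorithms that reuse queries from those that do not.

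## 3 MERGE

MERGE takes an intermediate cost level $a'\in[a,b]$ and the parameters $\rho,R$ of Section 4.1. Set

$$
v=\rho+R^2,\qquad \eta=\Delta+v,\qquad m=\kappa(a,a'),\qquad \gamma=1/100 .
$$

Two members of $\Theta_{a'}$ are *compatible* if they have a common upgrade in $\Theta_b$. For each compatible pair $x,z$, fix one such upgrade $x\vee z$, with $x\vee x=x$.

### 3.1 Main Procedure

**Algorithm 1: MERGE**

1. **Cover.** Form $X$ from $\lceil5m\rceil$ independent draws from $\pi_{a,a'}$. If $\kappa(a',b)\ge m$, set $Y=X$. Otherwise form $Y$ from $\lceil5\kappa(a',b)\rceil$ independent draws from $\pi_{a',b}$. Delete members of $Y$ that lie above no member of $X$. If none remains, return $\theta_0$.

2. **Screen.** Let $\Gamma=\log(10^5m^4)$. Draw $T=\lceil300\Gamma/\eta\rceil$ uniform queries with replacement. Whenever $\hat s(\theta)$ is first needed, observe $\theta$ on these same $T$ queries and store the average.

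3. **Cluster.** Process $X$ in decreasing order of $\hat s$. Attach each member to an earlier compatible center if there is one. Otherwise make it a center, attached to itself.

4. **Link.** For $y\in Y$, let $x(y)$ maximize $\hat s$ over $\{x\in X:x\preceq y\}$. Let $z(y)$ be the center of $x(y)$, and put $y$ in the cluster of $z(y)$. Set $u(y)=x(y)\vee z(y)$. Omitting the argument $y$, compute
$$
\hat L(y)=[\hat s(y)-\hat s(x)]+[\hat s(u)-\hat s(x)]+[\hat s(u)-\hat s(z)].
$$
Let $w(y)\in\{y,u\}$ have the larger $\hat s$, and set $h(y)=\hat s(w(y))-2\gamma\hat L(y)$.

5. **Nominate.** Each nonempty cluster, with center $z$, names up to two configurations.
   - The first is $w(y)$ for a member $y$ maximizing $h$.
   - The second is the winner of $\mathrm{Knockout}(38\eta,\Delta/4)$ among members with $\hat L(y)\le27\eta$, if there are any. A sample of $y$ is the observed difference between $y$ and $z$ on a newly drawn uniform query.

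6. **Select.** Run $\mathrm{Knockout}(2,\Delta/4)$ on all nominees, using single observations on newly drawn uniform queries.

7. **Certify.** Observe the winner on $\lceil64\Delta^{-2}\log(1/\delta)\rceil$ newly drawn uniform queries. Return it if the average is at least $s_0+\Delta/4$. Otherwise return $\theta_0$.

The first nominee handles the case in which an upgrade gives a large gain. The second handles the case in which paired comparisons are cheap.

### 3.2 Knockout

$\mathrm{Knockout}(\sigma^2,\xi)$ is a standard elimination tournament in the spirit of [4]. In round $j\ge1$, it pairs the surviving arms, with at most one bye. It samples each paired arm

$$
n_j=\left\lceil30000\,\sigma^2\xi^{-2}\,0.9^{-3j}\right\rceil
$$

times and keeps the arm with the larger sample mean in each pair. It stops when one arm remains.

## 4 Theoretical Analysis

### 4.1 Assumptions

Fix known $\rho,R\in[0,1]$.

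**Assumption 1 (Sub-Gaussian noise).** Given the past and the algorithm's random choices, each noise term has mean zero and is $R$-sub-Gaussian.

**Assumption 2 (Monotonicity with flip rate $\rho$).** Whenever $x\preceq y$,

$$
s(x)\le s(y)
\qquad\text{and}\qquad
\frac1Q\sum_{q}\big(\ell_s(x,q)-\ell_s(y,q)\big)_+\le\rho .
$$

**Interpretation.** With $\rho=1$, only average quality is required to be monotone. With $\rho=0$, every query is monotone. Huang et al. caution that monotonicity often fails in practice. MERGE remains $\delta$-correct when it fails, and our lower bounds hold even when it is granted.

We make no RKHS assumption. For any strictly positive definite kernel on $\Theta$, our hard instances satisfy the RKHS assumption of [1] with norm bounds depending only on the kernel and the costs. Our lower bounds therefore apply in that model when the norm bounds are large enough. They make no claim for smaller norm bounds.

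### 4.2 Guarantees

*All proofs are in the appendices.*

**Theorem 4.1 (Upper bound).** Under Assumption 1, MERGE is $\delta$-correct. Under both assumptions, it solves Problem 1. It observes only affordable configurations, and the number of its observations is

$$
O\!\left(\frac{\nu(a',b)+v\min\{m,\kappa(a',b)\}+\log(1/\delta)}{\Delta^2}+\frac{m\log(2m)}{\Delta}\right).
$$

In addition, $\tau^\star=O((\kappa+\log(1/\delta))/\Delta^2)$.

**Theorem 4.2 (Lower bound).** For every upgrade order and cost function,

$$
\tau^\star=\Omega\!\left(\frac{\nu+v\kappa+\log(1/\delta)}{\Delta^2}+\frac{\kappa}{\Delta}\right).
$$

Algorithms that never observe the same query twice need $\Omega(\kappa/\Delta^2)$ observations, even when $\rho=R=0$. Both bounds use sufficiently large datasets.

Taking $a'=a$ in Theorem 4.1 gives the main result.

**Corollary 1.** If $\Delta\le1/(W\log(2W))$, then

$$
\tau^\star=\Theta\!\left(\frac{\nu+(\rho+R^2)\kappa+\log(1/\delta)}{\Delta^2}\right).
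$$

Query reuse thus replaces covering by packing, and noise and flips bring back a proportional share of the covering cost. Under the trivial order, $\nu=\kappa=|\Theta_a|$, so reuse saves at most a constant factor. The term $\kappa/\Delta$ in Theorem 4.2 shows that it never saves more than a factor $O(1/\Delta)$ over the covering method.

### 4.3 Additive Prices

Let $N\ge2$ and $r>1$, and write $K_N(r)=(r/(r-1))^{N-1}$.

**Theorem 4.3.** Consider additive systems with $N$ modules and $b=ra$.

1. Always $\kappa\le K_N(r)$. Some system has $\kappa\ge K_N(r)/e$, with a number of models depending on $N$ and $r$.
2. If $r\ge2$, then $\nu=1$.
3. If $r<2$, then $\nu\le N(r-1)^{-(N-1)}$. Some system with two models has $\nu\ge\max\{N,\ e^{(2-r)^2N/36}\}$.

Let $\tau_N(r)$ be the supremum of $\tau^\star$ over additive systems with $N$ modules and over levels $b=ra$.

**Corollary 2 (Threshold at ratio two).** If $\rho=1$, then

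$$
\tau_N(r)=\Theta\big((K_N(r)+\log(1/\delta))/\Delta^2\big).
$$

If $\rho=R=0$ and $r<2$, then

$$
\tau_N(r)=\Omega\big(\max\{N,e^{(2-r)^2N/36}\}/\Delta^2\big).
$$

If $\rho=R=0$ and $r>2$, then, with $K=K_N(r/2)$,

$$
\tau_N(r)=O\!\left(\frac{\log(1/\delta)}{\Delta^2}+\frac{K\log(2K)}{\Delta}\right).
$$

In the last case, as $\Delta\to0$, finding a configuration costs only a constant factor more than certifying a given one. At $r=2$ and $\rho=R=0$, the same holds for each fixed system by Corollary 1. Yet on some of these systems, algorithms without query reuse need $\Omega(2^N/\Delta^2)$ observations.

The next result uses the budget interface of SCOPE. Let $\theta^\star$ be a cheapest feasible configuration, with cost $c^\star$ and $\Delta^\star=s(\theta^\star)-s_0>0$.

**Corollary 3 (Monetary budget).** Consider an additive system under Assumptions 1–2 with $C_{\min}=\min_\theta c(\theta)>0$. Fix $r>2$ and $\xi\in(0,1]$. Let $K=K_N(r/2)$ and $J=1+\lceil\log_{1+\xi}(c(\theta_0)/C_{\min})\rceil$. For every budget $\Lambda$, there is a $\delta$-correct algorithm that spends at most $\Lambda$ and knows neither $c^\star$ nor $\Delta^\star$. With probability at least $2/3$, it returns a feasible configuration of cost at most $(1+\xi)rc^\star$, provided that

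$$
\Lambda\ge C\,J\,r\,c^\star\left(\frac{vK+\log(J/\delta)}{(\Delta^\star)^2}+\frac{K\log(2K)}{\Delta^\star}\right)
$$

for an absolute constant $C$.

This budget depends on neither the dataset size nor the number of models.

## 5 Additional Related Work

**Combining two candidates.** Fast rates from combining an empirical winner with a second candidate appear in Audibert's star algorithm [6] and in classification with abstention [7]. Bhaskara et al. [8] obtain constant regret in the experts problem by taking the better of two probes. The first nomination in MERGE adapts this idea. Here only some pairs can be combined, and we show that the packing number measures the resulting loss.

**Correlated and structured sampling.** Paired comparison is classical in simulation [9] and has been developed for best-arm identification [10]. Independence and fractional domination numbers also arise in bandits with side observations [11, 12]. In that setting one pull reveals several arms, whereas here it reveals one. Our $\rho$ is a version of the negative flip rate of [13].

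**Geometric covering.** The upper bound on $\kappa$ is the usual volume argument for covering by translates [14]. Theorem 4.3 shows that it is tight here within a factor $e$. Allowing many price levels raises the exponential base at $r=2$ from the value $1.25$ of [5] to $2$.

## 6 Conclusion

For known costs and a known monotone upgrade order, we determined the leading small-margin cost of query-level model selection up to absolute constants. It interpolates between packing and covering. For noiseless additive systems in which every query is monotone, it has a threshold at ratio two. The coefficients of $1/\Delta$ in our bounds do not match in general. The full trade-off at moderate margins remains open, as do the cases of small datasets and unknown orders.

## A Proofs

### A.1 Preliminaries of Proofs

Define the pseudometric

$$
D(x,y)=\frac1Q\sum_q|\ell_s(x,q)-\ell_s(y,q)|.
$$

By Assumption 2,

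$$
x\preceq y\quad\Longrightarrow\quad D(x,y)\le s(y)-s(x)+2\rho\le s(y)-s(x)+2\eta. \tag{1}
$$

Write $\mathrm{err}(\theta)=\hat s(\theta)-s(\theta)$. We use two lemmas, which are proved after Theorem 4.1.

**Lemma A.1.** Given $X$ and $Y$, with probability at least $0.95$, all screened $\theta,\theta'$ satisfy

$$
|\mathrm{err}(\theta)-\mathrm{err}(\theta')|\le\gamma D(\theta,\theta')+\eta/2. \tag{2}
$$

**Lemma A.2.** For $\xi\le\sigma$, $\mathrm{Knockout}(\sigma^2,\xi)$ on $k$ arms takes $O(k\sigma^2/\xi^2)$ samples. Suppose that each arm's samples have a fixed conditional mean and conditional variance at most $\sigma^2$. Then, with probability at least $0.95$, the winner's mean is within $\xi$ of the largest.

### A.2 Proof of Theorem 4.1

**Proof of $\delta$-correctness.** An observation of $\theta$ on a uniform query has mean $s(\theta)$. It is conditionally sub-Gaussian with variance proxy $1/4+R^2\le2$. Hence Step 7 accepts an infeasible configuration with probability at most $\delta$. It also rejects a configuration of margin $\Delta/2$ with probability at most $\delta$.

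**Number of observations.** We have $|X|\le6m$ and $|Y|\le6\min\{m,\kappa(a',b)\}$. At most $18m$ configurations are screened, which takes $O(m\log(2m)/\Delta)$ observations. The clusters partition $Y$, so Step 5 takes

$$
O(|Y|\eta/\Delta^2)=O(|Y|v/\Delta^2+m/\Delta).
$$

The centers are pairwise incompatible, so there are at most $\nu(a',b)$ of them. Step 6 therefore takes $O(\nu(a',b)/\Delta^2)$ observations. Adding Step 7 gives the stated bound.

**The covering event.** Suppose that some member of $\Theta_a$ has margin $\Delta$. With probability at least $1-2e^{-5}>0.98$, there are $x^\circ\in X$ and $y^\circ\in Y$ such that

$$
x^\circ\preceq y^\circ,\qquad s(x^\circ)\ge s_0+\Delta.
$$

We work on this event and on the event (2).

**Accuracy within a cluster.** Let $L(y)$ be $\hat L(y)$ with $s$ in place of $\hat s$. Each of its three brackets is nonnegative. By (1), the path

$$
y\succeq x\preceq u\succeq z
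$$

has total $D$-length at most $L(y)+6\eta$. Applying (2) to its edges, and to the pairs $(y,z)$ and $(u,z)$, gives

$$
|\hat L(y)-L(y)|\le\gamma L(y)+2\eta, \tag{3}
$$

$$
|\mathrm{err}(\theta)-\mathrm{err}(z)|\le\gamma L(y)+\eta\qquad(\theta\in\{y,u\}).
$$

Substituting both into the definition of $h$ yields

$$
\max\{s(y),s(u)\}-4\gamma L(y)-2\eta\ \le\ h(y)-\mathrm{err}(z)\ \le\ s(w(y))+2\eta. \tag{4}
$$

The term $\mathrm{err}(z)$ may be large, but it is the same throughout the cluster.

**A long path implies a large gain.** Now let $x,z,u,L$ be the values associated with $y^\circ$, and put

$$
\mu=\max\{s(y^\circ),s(u)\}-s(x^\circ)\ge0.
$$

By construction, $\hat s(z)\ge\hat s(x)\ge\hat s(x^\circ)$. Prepending the edge $x^\circ\preceq y^\circ$ to the path shows that $D(x^\circ,\theta)\le\mu+L+8\eta$ for $\theta\in\{x,z\}$. By (2),

$$
s(x^\circ)-s(\theta)\le\gamma(\mu+L)+\eta\qquad(\theta\in\{x,z\}).
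$$

Each bracket of $L$ is therefore at most $\mu+\gamma(\mu+L)+\eta$. Summing the three and rearranging gives

$$
L\le4\mu+4\eta. \tag{5}
$$

**Case $\mu\ge5\eta$.** Let $w$ be the first nominee of the cluster of $y^\circ$. By (4) and (5),

$$
s(w)\ge s(x^\circ)+\mu-4\gamma L-4\eta\ge s(x^\circ)+0.84\mu-4.16\eta\ge s(x^\circ).
$$

**Case $\mu<5\eta$.** Here $L\le24\eta$, so $\hat L(y^\circ)\le27\eta$ by (3). Thus $y^\circ$ enters its cluster's tournament. Again by (3), every entrant $y$ has $L(y)\le30\eta$, and hence $D(y,z)\le36\eta$.

A paired sample of $y$ has conditional mean $s(y)-s(z)$. Its conditional variance is at most $D(y,z)+2R^2\le38\eta$. By Lemma A.2, with probability at least $0.95$, the second nominee has quality at least $s(y^\circ)-\Delta/4\ge s(x^\circ)-\Delta/4$.

**Conclusion.** In both cases, some nominee has margin $3\Delta/4$. Step 6 then selects a configuration of margin $\Delta/2$ with probability at least $0.95$, and Step 7 accepts it with probability at least $1-\delta$. The total failure probability is at most $0.02+3(0.05)+\delta<1/3$.

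For the last claim of the theorem, take $\lceil5\kappa\rceil$ draws from $\pi_{a,b}$ as the nominees and run only Steps 6–7. One of these draws has margin $\Delta$ with probability at least $1-e^{-5}$. ∎

*Proof of Lemma A.1.* Every screened configuration belongs to $X\cup Y\cup\{x\vee z:x,z\in X\text{ compatible}\}$. This set has at most $48m^2$ members and is fixed before the queries are drawn.

For a pair in this set, $\ell_s(\theta,q)-\ell_s(\theta',q)$ lies in $[-1,1]$ and has second moment at most $D=D(\theta,\theta')$. By Bernstein's inequality, except with probability $2e^{-\Gamma}$, its sample mean deviates by at most

$$
\sqrt{2D\Gamma/T}+2\Gamma/T\le\gamma D+52\Gamma/T.
$$

Each of the at most $18m$ screening blocks has average noise at most $R\sqrt{2\Gamma/T}$ in absolute value, except with probability $2e^{-\Gamma}$. Since $R^2\le\eta$ and $\Gamma/T\le\eta/300$, we have $52\Gamma/T+2R\sqrt{2\Gamma/T}\le\eta/2$. The total failure probability is at most $2e^{-\Gamma}(48^2m^4+18m)<0.05$. ∎

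*Proof of Lemma A.2.* At most $4k/2^j$ arms are sampled in round $j$. Since $2(0.9)^3>1$, the sample counts form a convergent geometric series.

Consider the match of the best arm surviving at the start of round $j$. By Chebyshev's inequality, the estimated difference errs by more than $\xi\,0.9^j/9$ with probability at most $162\cdot0.9^j/30000$. These probabilities sum to less than $0.05$. If no such error occurs, the best surviving mean falls by at most $\sum_{j\ge1}\xi\,0.9^j/9=\xi$ in total. ∎

### A.3 Proof of Theorem 4.3

Vector inequalities are coordinatewise, and $\mathbf e_i$ is the $i$-th unit vector. For a bounded random vector $Z\ge0$ and $G(x)=\Pr[Z\ge x]$ with $x\ge0$, Fubini's theorem gives

$$
\sum_{i=1}^N\int_0^\infty G(x+u\mathbf e_i)\,du=\mathbb E\big[(\|Z\|-\|x\|)\,\mathbf 1\{Z\ge x\}\big]. \tag{6}
$$

The same identity holds if $Z\ge x$ is replaced throughout by $Z>x$, meaning strict inequality in every coordinate.

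**Upper bound on $\kappa$.** Draw $Z$ uniformly from $\{z\ge0:\|z\|=b\}$ and round each coordinate down to an available price. If this is impossible, use the cheapest configuration. For $x\in\Theta_a$, the result lies in $U_x$ whenever $Z\ge x$. This event has probability

$$
(1-\|x\|/b)^{N-1}\ge1/K_N(r).
$$

**Lower bound on $\kappa$.** We use the following lemma.

**Lemma A.3.** Let $b>1$, and let $Z\ge0$ be a random vector with $\|Z\|\le b$. Then some $x\ge0$ with $\|x\|\le1$ satisfies

$$
\Pr[Z>x]\le\left(\frac N{N-1}\cdot\frac{b-1}{b}\right)^{N-1}.
$$

For small $h>0$, set $a=1+Nh$ and $b=ra$. Give each module the prices $0,h,2h,\dots$, ending above $b$. Apply the lemma to $Z\sim\pi_{a,b}$, and choose a grid point $x'$ with $x_i<x'_i\le x_i+h$ for every $i$. Then $x'\in\Theta_a$, so

$$
1/\kappa\le\Pr[Z\ge x']\le\Pr[Z>x].
$$

As $h\to0$, we have $b\to r$. Since $(N/(N-1))^{N-1}<e$, a small enough $h$ gives $\kappa\ge K_N(r)/e$.

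**Upper bounds on $\nu$.** The coordinatewise maximum of two members of $\Theta_a$ costs at most $2a$. Hence $\nu=1$ for $r\ge2$.

For $r<2$, rescale so that $a=1$, and let $\varepsilon=r-1$. Take $\nu$ members of $\Theta_a$ whose pairwise maxima cost more than $r$. Increase them within $\mathbb R_{\ge0}^N$ until each has norm one. Their pairwise maxima still have norm above $r$, so their pairwise minima have norm below $1-\varepsilon$.

Let $Z$ be uniform on these points, and put $G(x)=\Pr[Z\ge x]$ and $t(x)=1-\|x\|$. Then $G(x)\le1/\nu$ whenever $t(x)\le\varepsilon$. By upper semicontinuity, $G(x)/t(x)^{N-1}$ attains a maximum $\lambda$ on $\{x\ge0:t(x)\ge\varepsilon\}$. Taking $x=0$ shows that $\lambda\ge1$. At a maximizer, with $t=t(x)$, identity (6) gives

$$
\lambda t^N=tG(x)\le N\left(\lambda\,\frac{t^N-\varepsilon^N}{N}+\frac{\varepsilon}{\nu}\right).
$$

Thus $\lambda\varepsilon^N\le N\varepsilon/\nu$, and so $\nu\le N\varepsilon^{-(N-1)}$.

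**Lower bounds on $\nu$.** Let $r<2$ and use the prices $\{0,1\}$. With $a=1$, the unit vectors give $\nu\ge N$.

For the exponential bound, we use the Gilbert–Varshamov argument. Put $\xi=2-r$ and $k=\lceil2/\xi\rceil$, so that $3\le k\le3/\xi$. If $N<k$, then $e^{\xi^2N/36}<2\le N$ and we are done. Otherwise form $w=\lfloor N/k\rfloor\ge\xi N/6$ disjoint blocks of $k$ modules, and set $a=w$. Consider the vectors with exactly one unit entry per block and zeros elsewhere.

By the Chernoff bound, a random such vector agrees with a fixed one in at least $\xi w$ blocks with probability at most $e^{-\xi w/6}$. Greedy selection therefore gives at least $e^{\xi w/6}\ge e^{\xi^2N/36}$ vectors with all pairwise overlaps below $\xi w$. Their pairwise maxima cost more than $rw$.

In all the examples above, the top configuration costs more than $b$ and can serve as $\theta_0$. ∎

*Proof of Lemma A.3.* Put $t_0=(b-1)N/(N-1)$. The claim is trivial if $t_0\ge b$, so assume $t_0<b$. Define

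$$
G(x)=\Pr[Z>x],\qquad t(x)=b-\|x\|,\qquad H(t)=\max\{t,t_0\}^{N-1}.
$$

Since $t_0-(b-1)=t_0/N$, we have $\int_{b-1}^tH=t^N/N$ for $t\ge t_0$.

The function $G(x)/H(t(x))$ is lower semicontinuous on $\{x\ge0:\|x\|\le1\}$. It therefore attains its minimum $\lambda$ on a nonempty compact set. Evaluating at zero gives $\lambda\le b^{-(N-1)}$. Among the minimizers, choose $x$ with the smallest $t=t(x)$.

Suppose that $t>t_0$. By the choice of $x$, we have $G(x+u\mathbf e_i)>\lambda H(t-u)$ for $0<u\le t-(b-1)$. The strict version of (6) then gives

$$
tG(x)>N\lambda\int_{b-1}^tH=\lambda t^N=tG(x),
$$

a contradiction. Hence $t\le t_0$, and $G(x)=\lambda t_0^{N-1}\le(t_0/b)^{N-1}$. ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** With $a'=a$, we have $m=W$. The hypothesis makes the last term of Theorem 4.1 at most $\Delta^{-2}$. Theorem 4.2 gives the matching lower bound. ∎

**Corollary 2.** The lower bounds combine Theorems 4.2 and 4.3. For $\rho=1$, the upper bound is the last claim of Theorem 4.1. For $r>2$, take $a'=b/2$. Then $\nu(a',b)=1$ and $m\le K_N(r/2)$. ∎

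**Corollary 3.** For $0\le j<J$, put $a_j=C_{\min}(1+\xi)^j$ and $b_j=ra_j$. At each level, run MERGE with $a'=b_j/2$ and failure probability $\delta/J$. The proof of Theorem 4.1 does not use the condition $b<c(\theta_0)$, so it applies at every level.

Use the smallest $\Delta\in\{2^{-4},2^{-5},\dots\}$ for which $b_j$ times the observation bound is at most $\Lambda/J$. Skip the level if there is no such value. Return the cheapest of $\theta_0$ and the outputs. The total spending is at most $\Lambda$, and a union bound gives $\delta$-correctness.

Some level satisfies $c^\star\le a_j\le(1+\xi)c^\star$. For large enough $C$, this level uses a value $\Delta\le\Delta^\star$. Its steps before certification fail with probability at most $0.17$. With probability at least $1-\delta$, no level accepts an infeasible winner or rejects a winner of margin $\Delta/2$. The algorithm therefore succeeds with probability at least $2/3$. ∎

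## B Tightness Results

We prove Theorem 4.2. By increasing $\Delta$ and decreasing $\rho$ by factors of at most two, we may assume that both are rational and that $\Delta\le1/8$. These changes only weaken the requirements on an algorithm. Fix an algorithm that solves Problem 1 with at most $n$ observations.

**Common setup.** Let $s_0=1/2$. Configurations outside $\Theta_b$, including $\theta_0$, score one on every query. This respects the order because cost is monotone.

Each construction has a null instance in which no affordable configuration is feasible. It also has alternatives, indexed by members $x$ of $\Theta_a$, which alter only $U_x$ and give $x$ margin $\Delta$. Observations are noiseless unless stated otherwise.

A *random row* is a uniformly random arrangement, over the queries, of a fixed multiset of $Q$ values. Reading new entries samples this multiset without replacement. Replacing these draws by independent draws changes the law of the transcript by at most $n^2/Q$ in total variation. Choose $Q$ so that all required counts are integers and $n^2/Q\le\min\{\delta,1/15\}$.

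Let $P_0$ and $P_x$ be the transcript laws after this replacement, and let $E$ be the event that the output is affordable. Then

$$
P_0(E)\le2\delta\le1/5,\qquad P_x(E)\ge3/5. \tag{7}
$$

Pinsker's inequality gives $\mathrm{KL}(P_0\|P_x)\ge0.32$.

Let $T_x$ count the observations made in $U_x$. If each contributes divergence at most $d$, the chain rule for adaptive sampling [15] gives

$$
d\,\mathbb E_0T_x\ge0.32. \tag{8}
$$

The expected observation counts on $\Theta_b$, divided by $n$, have total mass at most one. By Definition 1,

$$
\min_{x\in\Theta_a}\mathbb E_0T_x\le n/\kappa. \tag{9}
$$

Finally, for $0\le t\le1/4$, the divergence between Bernoulli laws with means $1/2-t$ and $1/2+t$ is at most $4t^2/(1/4-t^2)\le22t^2$ in either direction.

**The packing term.** Choose disjoint sets $U_{x_1},\dots,U_{x_\nu}$. All members of $U_{x_i}$ share one random binary row, and these rows are independent. Other affordable configurations score zero. Each row has mean $1/2-\Delta$ under the null. Alternative $x_i$ raises the mean of row $i$ to $1/2+\Delta$.

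Each $U_{x_i}$ is upward closed in $\Theta_b$, so every query is monotone. By disjointness, some $i$ has $\mathbb E_0T_{x_i}\le n/\nu$. Applying (8) with $d=22\Delta^2$ gives $n=\Omega(\nu/\Delta^2)$.

**The confidence term.** In the same construction, (7) and data processing give

$$
22\Delta^2n\ge\mathrm{KL}(P_{x_1}\|P_0)\ge\tfrac35\log\tfrac1{2\delta}-\log2\ge\tfrac1{10}\log\tfrac1\delta.
$$

**The noise term.** Suppose that $R>0$. Under the null, affordable configurations score $1/2-\Delta$ on every query. Alternative $x$ raises the scores of $U_x$ to $1/2+\Delta$. Add independent $\mathcal N(0,R^2)$ noise. Then $d=2\Delta^2/R^2$, and (8)–(9) give $n=\Omega(R^2\kappa/\Delta^2)$.

**The term $\kappa/\Delta$.** Use the same null without noise. Under alternative $x$, all members of $U_x$ instead score one on a common random set of $4\Delta Q$ queries. Their average is at least $1/2+\Delta$, and every query is monotone.

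Couple the null and alternative runs. They agree until the algorithm observes a member of $U_x$ on that set. The null run is independent of the set, so this happens with probability at most $4\Delta\,\mathbb E_0T_x$. By (7) and (9), $n=\Omega(\kappa/\Delta)$.

**The flip term.** If $\rho<4\Delta$, the previous bound already gives $n=\Omega(\rho\kappa/\Delta^2)$. Otherwise, give each affordable configuration its own independent random row. Under the null, the values $0$, $1/2$ and $1$ occur in the proportions

$$
\rho/2+\Delta,\qquad1-\rho,\qquad\rho/2-\Delta.
$$

Alternative $x$ exchanges the first and last proportions for members of $U_x$. The averages are $1/2+\Delta$ on $U_x$ and $1/2-\Delta$ elsewhere in $\Theta_b$, so $s$ is monotone.

For any two such rows $f,f'$, we have $(f-f')_+\le(f-\tfrac12)_++(\tfrac12-f')_+$. The right side has average at most $\rho/2+\Delta\le\rho$, so Assumption 2 holds. Each observation in $U_x$ contributes divergence at most $22\rho(\Delta/\rho)^2$. By (8)–(9), $n=\Omega(\rho\kappa/\Delta^2)$.

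The largest of these five bounds is at least one fifth of their sum, which proves the first claim.

**Algorithms without query reuse.** Let $(u_q)$ be a random row with values $1/Q,2/Q,\dots,1$. Set $\ell_s(\theta,q)=\mathbf 1\{u_q\le s(\theta)\}$, where $s$ is as in the noise construction. These instances are noiseless, and every query is monotone.

If no query is observed twice, then under $P_0$ and $P_x$ each observation is a fresh Bernoulli variable with mean $s(\theta)$. Applying (8)–(9) with $d=22\Delta^2$ gives $n=\Omega(\kappa/\Delta^2)$. ∎
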